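\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\tk}{\tilde{\kappa}}

\title[Estimating von Mises--Fisher barcodes]{An Elementary Approach to Estimating von Mises--Fisher Barcodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $n$ points are drawn from a von Mises--Fisher density on a sphere, and that the barcodes of the density are estimated by maximum likelihood. A theorem of Bubenik and Kim asserts that the expected error is $O(n^{-1/2})$ for both the Morse and the \v{C}ech filtration. We give a short, elementary proof for the Morse filtration, in every dimension and for every concentration. For the \v{C}ech filtration we show that the assertion is false as stated: the expected error is infinite for every $n\geq 2$. The asserted rate holds for both filtrations once either the metric or the estimator is truncated.
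\end{abstract}

\maketitle

\section{Introduction}

The shape of a probability density can be described by following the homology of its sublevel or superlevel sets as the level varies. The \emph{persistent homology} of H.~Edelsbrunner, D.~Letscher, A.~Zomorodian and G.~Carlsson \cite{ELZ,ZC} records this information in \emph{barcodes}, which may be compared using the metric $\D$ of \cite{CZCG}. It is natural to ask how well these barcodes can be estimated from a sample. Nonparametric answers are given in \cite{BMT,Fasy}.

P.~Bubenik and P.~T.~Kim \cite{BK} studied a parametric case. They attach a \emph{Morse} and a \emph{\v{C}ech} filtration to a von Mises--Fisher density, and replace the unknown concentration $\kappa$ by its maximum likelihood estimator $\hk$. Their main result \cite[Theorem~1.1]{BK} states that, for either filtration, the expected distance between the estimated and the true barcodes is at most $C(\kappa)n^{-1/2}$ as $n\to\infty$. The degrees are specified in \cite[Theorem~6.1]{BK}: all degrees for the Morse filtration, and all positive degrees for the \v{C}ech filtration.

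Their argument, the only one we know of, combines the mean value theorem with the asymptotic normality of $\hk$. It has two gaps. Convergence in distribution is used to bound a second moment, and a derivative at a random point between $\kappa$ and $\hk$ is bounded as though that point stayed in a compact set. Later work on this estimator includes the deterministic bounds of K.~Hornik and B.~Gr\"un \cite{HG}, and the convergence rates that H.~Chen \cite{Chen} obtains for bounded parameter spaces.

The purpose of this note is to give a simpler argument which is also complete. The theorem cannot be proved exactly as stated, because its \v{C}ech half is false. We prove the Morse half at full strength, disprove the \v{C}ech half, and correct it.

\begin{thm}\label{main}
Fix $p\geq2$ and $\kappa\geq0$. Let $\hk$ be the maximum likelihood estimator of $\kappa$ from $n$ independent von Mises--Fisher points on $S^{p-1}$. Write $\beta_\lambda$ for the Betti--$i$ barcode of the density with concentration $\lambda$, where $i\geq0$ for the Morse filtration and $i\geq1$ for the \v{C}ech filtration. There is a constant $C=C(p,\kappa)$ for which the following hold.
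\begin{enumerate}
\item[(a)] For the Morse filtration and all $n\geq4$,
\[
E\,\D(\beta_{\hk},\beta_\kappa)\leq Cn^{-1/2}.
\]
\item[(b)] For the \v{C}ech filtration, $i=p-1$ and all $n\geq2$,
\[
E\,\D(\beta_{\hk},\beta_\kappa)=\infty.
\]
In the other positive degrees the distance is zero.
\item[(c)] For either filtration and all $n\geq2$,
\[
E\min\{\D(\beta_{\hk},\beta_\kappa),\sqrt n\}\leq Cn^{-1/2}.
\]
\end{enumerate}
\end{thm}

By (c), the whole statement of \cite{BK} holds if $\D$ is converted into the bounded metric $\min\{\D,1\}$ or $\D/(1+\D)$. We also show that it holds for $\D$ itself if the likelihood is maximized over a compact interval containing $\kappa$, or if $\hk$ is capped at $\frac14\ln n$ (Corollary~\ref{capped}).

The proof uses neither asymptotic likelihood theory nor Bessel function identities. The rate comes from the fact that the mean of $n$ independent unit vectors has variance at most $1/n$. This gives (c) in a few lines, including the boundary case $\kappa=0$, which is left out of \cite[Theorem~6.1]{BK}. For (a) we must also control large values of $\hk$, and convexity reduces this to a sample of four points.

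The calculation of the barcodes, and the use of the mean value theorem on their endpoints, come from \cite{BK}. Removing an exceptional event by Chebyshev's inequality is H.~Cram\'er's method for moments of functions of sample means \cite[Section~27.7]{Cramer}; see also \cite{Oehlert}. That the expectation of a convex function of the sample mean does not increase with the sample size is also classical \cite{MP}. We prove each of these steps in the form we need.

The note is organized as follows. Section~\ref{background} fixes the statistical and topological notation. In Section~\ref{barcodes} we find the barcodes and the growth of their endpoints. In Section~\ref{estimation} we prove Theorem~\ref{main}.

\section{Background and notation}\label{background}

\subsection{Statistics}

Put $d=p-1$, and let $\nu$ be the uniform probability measure on $S^d\subset\mathbb R^p$. The \emph{von Mises--Fisher density} with direction $\mu\in S^d$ and concentration $\lambda\geq0$ is
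\[
f_{\mu,\lambda}(x)=\frac{e^{\lambda x^t\mu}}{Z(\lambda)},
\qquad
Z(\lambda)=\int e^{\lambda x^t\mu}\,d\nu(x).
\]
We have $1\leq Z(\lambda)\leq e^\lambda$, where the lower bound is Jensen's inequality. Let $A=Z'/Z$; this is the function denoted $A_p$ in \cite{BK,MJ}. Differentiating under the integral shows that $A(\lambda)$ and $A'(\lambda)$ are the mean and the variance of $x^t\mu$ under $f_{\mu,\lambda}$. Thus $A$ is smooth, $A(0)=0$, and $A'>0$ on $[0,\infty)$. Since $A(\lambda)\to1$ as $\lambda\to\infty$ (see Lemma~\ref{growth}), $A$ maps $[0,\infty)$ bijectively onto $[0,1)$.

Let $x_1,\ldots,x_n$ be independent with density $f_{\mu,\kappa}$, where $n\geq2$. Let $\bar x$ be their mean and $R=\|\bar x\|$. Almost surely the points are distinct, so that $R<1$. Maximizing the log-likelihood over the direction leaves $n(\lambda R-\ln Z(\lambda))$, a strictly concave function with derivative $n(R-A(\lambda))$. Hence the \emph{maximum likelihood estimator} is
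\[
\hk=A^{-1}(R),
\]
as in \cite[(6.1)]{BK}. If $\lambda$ is restricted to a compact interval, the maximizer is the point of that interval nearest to $\hk$.

By symmetry about $\mu$ we have $Ex_1=A(\kappa)\mu$. The triangle inequality and independence now give
\begin{equation}\label{variance}
E\bigl(A(\hk)-A(\kappa)\bigr)^2
\leq E\|\bar x-Ex_1\|^2
=\frac{1-A(\kappa)^2}{n}\leq\frac1n.
\end{equation}

We write $E(Y;B)$ for the expectation of $Y$ times the indicator of an event $B$. The letter $C$ denotes a finite constant which depends only on $p$ and $\kappa$ and may change from line to line.

\subsection{Topology}

Homology is singular, with coefficients in a field. We recall the two filtrations of a density $f$ from \cite[Section~3.3]{BK}. At level $r$, the \emph{Morse filtration} is the singular chain complex of $\{f\leq r\}$. The \emph{\v{C}ech filtration} is zero for $r<0$, and for $r\geq0$ it is spanned by the singular simplices in $\{f\geq1/r\}$ together with all constant simplices. This complex is the direct sum of the chain complex of $\{f\geq1/r\}$ and those of the individual remaining points. So in positive degrees its homology is that of $\{f\geq1/r\}$. In degree zero its barcode is uncountable, and is replaced in \cite{BK} by a function; see Remark~\ref{betti0}.

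The \emph{Betti--$i$ barcode} lists the intervals of levels over which the members of a compatible basis of $i$-th homology persist. The distance $\D$ between two barcodes is the least cost of a partial matching of their intervals. A matched pair costs the measure of its symmetric difference, and an unmatched interval costs its length \cite[Definition~3.5]{BK}. In particular, two empty barcodes are at distance zero, and
\begin{equation}\label{distance}
\D(\{[s,\infty]\},\{[s',\infty]\})=|s-s'|.
\end{equation}

\section{Barcodes of the von Mises--Fisher densities}\label{barcodes}

The minimum of $f_{\mu,\lambda}$, its maximum, and the reciprocal of its minimum are
\[
m(\lambda)=\frac{e^{-\lambda}}{Z(\lambda)},\qquad
M(\lambda)=\frac{e^{\lambda}}{Z(\lambda)},\qquad
b(\lambda)=e^\lambda Z(\lambda).
\]
These functions are smooth on $[0,\infty)$. They are monotone, since their logarithmic derivatives are $-1-A$, $1-A$ and $1+A$. The bounds on $Z$ give
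\begin{equation}\label{order}
0<m(\lambda)\leq M(\lambda)\leq e^\lambda\leq b(\lambda)\leq e^{2\lambda}.
\end{equation}

\begin{lemma}[cf.\ {\cite[Sections~5.1 and~5.2]{BK}}]\label{bars}
The only nonempty Morse barcodes of $f_{\mu,\lambda}$ are $\{[m(\lambda),\infty]\}$ in degree $0$ and $\{[M(\lambda),\infty]\}$ in degree $d$. The only nonempty \v{C}ech barcode of positive degree is $\{[b(\lambda),\infty]\}$, in degree $d$.
\end{lemma}

\begin{proof}
Each sublevel or superlevel set is empty, a closed spherical cap (possibly a point), or all of $S^d$. Caps are contractible. The set $\{f_{\mu,\lambda}\leq r\}$ is nonempty exactly when $r\geq m(\lambda)$, and is $S^d$ exactly when $r\geq M(\lambda)$. For $r\geq0$, the set $\{f_{\mu,\lambda}\geq1/r\}$ is $S^d$ exactly when $r\geq b(\lambda)$.
\end{proof}

By \eqref{distance}, each distance in Theorem~\ref{main} is therefore either zero or
\[
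Y_h=|h(\hk)-h(\kappa)|,
\]
where $h=m$ or $h=M$ for the Morse filtration, and $h=b$ for the \v{C}ech filtration.

We will also use the familiar behavior of these densities at high concentration \cite{MJ}. Under $\nu$, the variable $u=1-x^t\mu=\frac12\|x-\mu\|^2$ has density
\begin{equation}\label{udensity}
c_d\,u^{d/2-1}(2-u)^{d/2-1},\qquad 0<u<2,
\end{equation}
where $c_d>0$ is a normalizing constant.

\begin{lemma}\label{growth}
We have $1-A(\lambda)\sim d/(2\lambda)$ as $\lambda\to\infty$, and
\[
M(\lambda)^2\leq C\bigl(1-A(\lambda)^2\bigr)^{-d}\qquad\text{for all }\lambda\geq0.
\]
\end{lemma}

\begin{proof}
For $j=0,1$ let $J_j=\int u^je^{-\lambda u}\,d\nu$, so that $M=1/J_0$ and $1-A=J_1/J_0$. The region $u\geq1$ contributes at most $2e^{-\lambda}$ to $J_j$. On $u<1$, use \eqref{udensity} and substitute $u=s/\lambda$. Dominated convergence gives
\[
\lambda^{j+d/2}J_j\to c_d\,2^{d/2-1}\,\Gamma(j+d/2).
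\]
The first claim follows. Moreover, the continuous function $M^2(1-A^2)^d$ has a finite limit at infinity, so it is bounded.
\end{proof}

\section{Statistical estimation of the barcodes}\label{estimation}

\subsection{The basic estimate}

Let $B$ be the event $\{\hk>\kappa+1\}$.

\begin{lemma}\label{local}
We have $P(B)\leq C/n$, and $E(Y_h;B^c)\leq Cn^{-1/2}$ for each $h\in\{m,M,b\}$.
\end{lemma}

\begin{proof}
On $[0,\kappa+1]$, let $a>0$ be the minimum of $A'$ and let $L$ be the maximum of $|h'|$. On $B$ we have $A(\hk)-A(\kappa)\geq a$, so \eqref{variance} gives $P(B)\leq1/(a^2n)$. On $B^c$ the mean value theorem gives $Y_h\leq(L/a)|A(\hk)-A(\kappa)|$, and by \eqref{variance} the right side has expectation at most $L/(a\sqrt n)$.
\end{proof}

It remains to see what the event $B$ contributes. This is where the two filtrations differ, since $M$ grows polynomially and $b$ grows exponentially.

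\subsection{The Morse filtration}

\begin{lemma}\label{moment}
For all $n\geq4$ we have $E\,M(\hk)^2\leq C$.
\end{lemma}

\begin{proof}
On the open unit ball let $\phi(v)=(1-\|v\|^2)^{-d}$. By Lemma~\ref{growth}, $M(\hk)^2\leq C\phi(\bar x)$. The function $\phi$ is convex, being an increasing convex function of $\|v\|^2$. Now $\bar x$ is the average of the means of the $\binom n4$ subsamples of size four, each of which is distributed as $y=\frac14(x_1+x_2+x_3+x_4)$. Hence $E\phi(\bar x)\leq E\phi(y)$.

Since the $x_j$ are unit vectors, the inequality of arithmetic and geometric means gives
\[
1-\|y\|^2=\frac1{16}\sum_{1\leq j<k\leq4}\|x_j-x_k\|^2
\geq\frac3{16}\prod_{k=2}^4\|x_1-x_k\|^{2/3}.
\]
Given $x_1$, the points $x_2,x_3,x_4$ are independent, with density at most $M(\kappa)$. By the rotation invariance of $\nu$,
\[
E\phi(y)\leq\Bigl(\frac{16}{3}\Bigr)^d
\Bigl(M(\kappa)\int(2u)^{-d/3}\,d\nu\Bigr)^3.
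\]
This does not depend on $n$, and it is finite by \eqref{udensity} because $d/3<d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $h=m$ or $h=M$. Then $Y_h\leq M(\hk)+M(\kappa)$, so $EY_h^2\leq C$ by Lemma~\ref{moment}. By the Cauchy--Schwarz inequality and Lemma~\ref{local},
\[
EY_h\leq E(Y_h;B^c)+(EY_h^2)^{1/2}P(B)^{1/2}\leq Cn^{-1/2}.\qedhere
\]
\end{proof}

\subsection{The \v{C}ech filtration}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Fix $n\geq2$. If $x_j^t\mu\geq A(\lambda)$ for every $j$, then $R\geq\bar x^t\mu\geq A(\lambda)$, and so $\hk\geq\lambda$. By \eqref{udensity}, $\nu\{u\leq\epsilon\}$ is at least a positive constant times $\epsilon^{d/2}$ for $0<\epsilon\leq1$. Together with Lemma~\ref{growth}, this shows that for all large $\lambda$,
\[
P(\hk\geq\lambda)\geq\bigl(m(\kappa)\,\nu\{u\leq1-A(\lambda)\}\bigr)^n
\geq c\,\lambda^{-nd/2},
\]
where $c>0$ does not depend on $\lambda$. By \eqref{order},
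\[
E\,b(\hk)\geq e^\lambda P(\hk\geq\lambda)\geq c\,e^\lambda\lambda^{-nd/2}.
\]
Letting $\lambda\to\infty$ gives $E\,b(\hk)=\infty$, and hence $EY_b=\infty$. In the other positive degrees both barcodes are empty by Lemma~\ref{bars}.
\end{proof}

\begin{rem}\label{betti0}
On $S^2$, the Betti--$0$ function of \cite[Section~6.1]{BK} is
\[
\beta_0(x,\lambda)=\frac{b(\lambda)}{(1-x)e^{2\lambda}+x},\qquad 0<x\leq1,
\]
where $b(\lambda)=(e^{2\lambda}-1)/(2\lambda)$. Its value at $x=1$ is $b(\lambda)$. So the quantity $E\|\beta_0(\cdot,\hk)-\beta_0(\cdot,\kappa)\|_\infty$, which \cite[Theorem~6.2]{BK} asserts to be $O(n^{-1})$, is infinite as well.
\end{rem}

\subsection{Truncation}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
For each $h\in\{m,M,b\}$, Lemma~\ref{local} gives
\[
E\min\{Y_h,\sqrt n\}\leq E(Y_h;B^c)+\sqrt n\,P(B)\leq Cn^{-1/2}.\qedhere
\]
\end{proof}

Finally, we may keep the metric and truncate the estimator. The second choice below requires no prior bound on $\kappa$.

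\begin{cor}\label{capped}
Let $\tk$ be either the maximum likelihood estimator over a fixed compact interval $[\kappa_0,\kappa_1]\subset[0,\infty)$ containing $\kappa$, or the estimator $\min\{\hk,\frac14\ln n\}$. Then for either filtration, in the degrees of Theorem~\ref{main},
\[
E\,\D(\beta_{\tk},\beta_\kappa)\leq C'n^{-1/2}\qquad\text{for all }n\geq2,
\]
where $C'$ does not depend on $n$.
\end{cor}

\begin{proof}
Suppose that $n\geq e^{4\kappa_1}$ in the first case, and $n\geq e^{4\kappa}$ in the second. Then $\tk$ lies between $\kappa$ and $\hk$, and both $\kappa$ and $\tk$ are at most $\frac14\ln n$. For $h\in\{m,M,b\}$, monotonicity and \eqref{order} give
\[
|h(\tk)-h(\kappa)|\leq\min\{Y_h,\sqrt n\},
\]
so Theorem~\ref{main}(c) applies. For each of the finitely many remaining $n$, the estimator $\tk$ is bounded, so the expectation is finite and can be absorbed into $C'$.
\end{proof}

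\end{document}
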